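# Eliciting the mean of a lifetime distribution under fixed-horizon right-censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Taggart, Loveday and Louis (2026) showed that, over rich classes of distributions, no scoring function elicits the mean of an event time from observations right-censored at a fixed horizon. This article examines how far that negative result extends to standard lifetime families with unknown scale and shape.

It does not extend to the gamma, lognormal or inverse Gaussian family, or to the Weibull family with shape at least one. For each we construct a scoring function that elicits the mean, capped at the horizon, without knowledge of the shape. A single score serves both the lognormal and inverse Gaussian families.

The negative result does extend to every other union of two of the four families, even if the shapes (but not the scales) are confined to arbitrarily short intervals. It also extends to the three-parameter gamma family. In these classes the censored distribution determines any mean below the horizon, so the failure is not one of identifiability. The Weibull case is intermediate: consistent scores exist for shapes at least one, but no strictly consistent score is order-sensitive. The impossibility results assume only that scores are measurable and have finite expectations.

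## 1 Introduction

Time-to-event forecasts are often issued as expected values, the mean time to failure being a familiar example. They are often verified after a fixed period $\tau$, when only $\min(T,\tau)$ is known about the event time $T$. Predictive distributions can be evaluated in this setting by localizing a proper scoring rule (de Punder et al., 2026), an approach that Jonkers et al. (2026) extend to random censoring.

For single-valued forecasts, Taggart, Loveday and Louis (2026), hereafter TLL, introduced *local elicitability*. They proved that quantiles have this property. They also proved that the mean lacks it relative to rich classes, such as the class of all distributions with a density and finite mean. Their argument exhibits two distributions that agree before $\tau$ and have different means below $\tau$. It is related in spirit to the results of Brehmer and Strokorb (2019) on tail properties.

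That argument does not apply to the usual lifetime models, whose densities are analytic and hence determined by their values before $\tau$. If the shape parameter is known, then the mean is a quantile at a known level and can be scored as one. The question is what happens when the shape is unknown to the evaluator and may change from case to case. The evaluator then has one reported number and one censored observation.

We give three results.

1. The mean is locally elicitable on the gamma family, and on the union of the lognormal and inverse Gaussian families, by explicit bounded scores (Theorem 1).
2. It is locally elicitable on the Weibull family with shape at least one (Theorem 2). However, every score that elicits it sometimes prefers the less accurate of two forecasts on the same side of the mean (Theorem 3).
3. It is not locally elicitable on any other union of two of these families, or on the translated gamma family from which TLL draw their synthetic forecasts (Theorem 4). In particular, the sufficient condition for non-elicitability in TLL is not necessary.

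Several ingredients are known. Powell (1986) compensated for censoring in one tail of a symmetric distribution by modifying the other tail. The identity behind our lognormal score is put–call symmetry (Carr and Lee, 2009). Its gamma and inverse Gaussian counterparts have been used to obtain unbiased robust estimating equations (Bianco et al., 2005; Kobayashi and Watanabe, 2020, 2024). Theorem 1 adapts these symmetries to censored evaluation. Balancing a payoff above a barrier by one below it, without any symmetry, is the idea of the weak reflection principle for Markov processes (Bayraktar and Nadtochiy, 2015). For the Weibull family we achieve this by solving a functional equation. The negative results use a version of the first-order principle of Osband (1985), proved here without smoothness of the score or convexity of the class. To our knowledge, the four theorems are new.

Section 2 fixes definitions, Section 3 states the results, Section 4 gives an example and Section 5 draws conclusions for practice. All proofs are in the appendix.

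## 2 Evaluation of mean forecasts against right-censored realizations

### 2.1 Local consistency and order-sensitivity

Let $I=[0,\infty)$, $0<\tau<\infty$ and $[t]_\tau=\min(t,\tau)$. Let $\mathcal F$ be a class of distributions on $I$ with finite means $m(F)$. A scoring function $S:I\times I\to\mathbb R$ is assumed to be Borel measurable, with $S(x,[T]_\tau)$ integrable for every $x$ in $I$ and every $F$ in $\mathcal F$. Lower scores are better. The first definition specializes those of TLL to the mean.

**Definition 1.** The scoring function $S$ is *strictly locally consistent* for the mean relative to $\mathcal F$ on $[0,\tau)$ if
$$\mathbb E_FS(m(F),[T]_\tau)\le \mathbb E_FS(x,[T]_\tau)$$
for all $F$ in $\mathcal F$ and $x$ in $I$, with equality only if $[x]_\tau=[m(F)]_\tau$. If such an $S$ exists, the mean is *locally elicitable* on $[0,\tau)$. It is *completely locally elicitable* if this holds for every finite $\tau$ and also for $\tau=\infty$, which means no censoring.

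The target is therefore $\min(\mathbb ET,\tau)$. It differs from the restricted mean $\mathbb E\min(T,\tau)$, which is what squared error elicits.

**Definition 2.** The scoring function $S$ is *order-sensitive* relative to $\mathcal F$ on $[0,\tau)$ if $\mathbb E_FS(x',[T]_\tau)\le\mathbb E_FS(x,[T]_\tau)$ whenever $F\in\mathcal F$, $x,x'\in[0,\tau)$ and $x'$ lies between $x$ and $m(F)$.

On convex classes, strict consistency for a real-valued functional implies order-sensitivity under mild conditions (Nau, 1985; Fissler and Ziegel, 2019). The families considered here are not convex.

### 2.2 Lifetime families

Each family consists of the distributions of $T=mZ$, where $m>0$ is arbitrary and $Z$ has mean one. For three of them, $\ln Z$ has density proportional to
$$q(y)e^{-\alpha h(y)},\tag{1}$$
where $\alpha>0$ is the shape parameter and $q,h$ are as follows.

| family | $q(y)$ | $h(y)$ |
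|---|---|---|
| gamma, $\mathsf{Gam}$ | $1$ | $e^y-1-y$ |
| lognormal, $\mathsf{LN}$ | $e^{-y/2}$ | $y^2/2$ |
| inverse Gaussian, $\mathsf{IG}$ | $e^{-y/2}$ | $\cosh y-1$ |

For the Weibull family with shape $k>0$,
$$\mathbb P(Z>u)=\exp\big(-A(1/k)u^k\big),\qquad A(s)=\Gamma(1+s)^{1/s}.$$
Write $\mathsf{Wei}_{k_0}$ for the Weibull distributions with $k\ge k_0$. Thus $\mathsf{Wei}_1$ consists of those with nondecreasing hazard rate. The *translated gamma family* consists of the distributions of $c+T$, where $c\ge0$ and $T$ is gamma distributed.

## 3 Local elicitability of the mean

### 3.1 Gamma, lognormal and inverse Gaussian distributions

Given a function $\varphi$ on $(0,1)$, set $\varphi(0)=0$ and
$$V_\varphi(u)=\begin{cases}\varphi(u)&\text{if }0\le u<1,\\-1&\text{if }u\ge1.\end{cases}$$
For a decision threshold $\theta\le\tau$, the value $V_\varphi(t/\theta)$ is unchanged when $t$ is censored. We look for one $\varphi$ that satisfies $\mathbb EV_\varphi(Z)=0$ for every shape, and then integrate over thresholds:
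$$S_\varphi(x,t)=\int_t^xV_\varphi(t/\theta)\,\mathrm d\theta.\tag{2}$$

For $0<u<1$, let $u^*>1$ be the solution of $u^*-\ln u^*=u-\ln u$. Define
$$\varphi_L(u)=u,\qquad\varphi_G(u)=\frac{1-u}{u^*-1}.$$
Both functions take values in $(0,1)$.

**Theorem 1.** *Suppose that $0<\tau\le\infty$ and that $(\varphi,\mathcal F)$ is either $(\varphi_G,\mathsf{Gam})$ or $(\varphi_L,\mathsf{LN}\cup\mathsf{IG})$. Then $S_\varphi([x]_\tau,[t]_\tau)$ is strictly locally consistent for the mean, and order-sensitive, relative to $\mathcal F$ on $[0,\tau)$. Hence the mean is completely locally elicitable relative to $\mathcal F$.*

For the lognormal and inverse Gaussian families the score is
$$S_{\varphi_L}(x,t)=\begin{cases}t-x&\text{if }x\le t,\\ t\ln(x/t)&\text{if }x>t.\end{cases}\tag{3}$$
Representation (2) also gives a Murphy diagram. The elementary score at threshold $\theta<\tau$ is $1$ if $x\le\theta<t$, is $\varphi(t/\theta)$ if $t<\theta<x$, and is zero otherwise.

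### 3.2 Weibull distributions

We show in the appendix that the equation
$$\sum_{n\ge1}\frac{(-1)^{n-1}}{n!}A(s)^nN(s/n)=1\tag{4}$$
has a unique solution $N(s)=\sum_jN_js^j$ that is holomorphic near $0$. Define
$$W(z)=-1+\sum_{j\ge0}\frac{N_jz^j}{j!},\qquad\varphi_W(u)=W(-\ln u).$$
The coefficients can be computed recursively. To two decimal places, $W(z)=1.33-1.25z+\cdots$.

**Theorem 2.** *There is a constant $p_0$ with the following property. Suppose that $p\ge p_0$ and $0<\tau\le\infty$. Then the scoring function given by $S(0,t)=1$ and*
$$S(x,t)=\int_{[1]_\tau}^{[x]_\tau}V_{\varphi_W}(t/\theta)\,\theta^{-p-1}\,\mathrm d\theta\qquad(x>0)\tag{5}$$
*is strictly locally consistent for the mean relative to $\mathsf{Wei}_1$ on $[0,\tau)$. Hence the mean is completely locally elicitable relative to $\mathsf{Wei}_1$.*

The decreasing weight in (5) offsets the fact that $\varphi_W$ takes negative values. The next theorem shows that this defect reflects a limitation of all scores, however large the shapes are required to be.

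**Theorem 3.** *Suppose that $k_0>0$ and $0<\tau<\infty$. No scoring function is both strictly locally consistent for the mean and order-sensitive relative to $\mathsf{Wei}_{k_0}$ on $[0,\tau)$.*

The proof has two steps. An order-sensitive score would force $W\ge0$. A nonnegative $W$ would have to decay at exponential rate exactly $1/e$. Equation (4) rules this out because $e$ lies strictly between two integers.

### 3.3 Classes on which local elicitability fails

**Theorem 4.** *Suppose that $0<\tau<\infty$. The mean is not locally elicitable relative to $\mathcal F$ on $[0,\tau)$ in either of the following cases.*

*(a) Two of the gamma, lognormal, inverse Gaussian and Weibull families are chosen, other than the lognormal–inverse Gaussian pair. From each, $\mathcal F$ contains all members whose shape lies in some nonempty open interval. The two intervals may differ.*

*(b) $\mathcal F$ contains the translated gamma family.*

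Theorems 1–4 give a complete classification of unions.

**Corollary 1.** *Suppose that $0<\tau<\infty$. Among the fifteen nonempty unions of $\mathsf{Gam}$, $\mathsf{LN}$, $\mathsf{IG}$ and $\mathsf{Wei}_1$, the mean is locally elicitable on $[0,\tau)$ for exactly five: the four families themselves and $\mathsf{LN}\cup\mathsf{IG}$. The score can be chosen to be order-sensitive for all of these except $\mathsf{Wei}_1$.*

Theorem 4 of TLL requires two distributions in the class with equal censored versions and different means in $(0,\tau)$. No such pair exists within the families considered here, since every density is analytic to the right of the lower endpoint of its support. The converse of that theorem is therefore false, even for the mean.

## 4 An example with unknown dispersion

Suppose that $T$ is lognormal with mean $1$, that $\ln T$ has standard deviation $\sigma$, and that $\tau=2$. The table gives the forecast that minimizes each expected score against $[T]_2$. Here $\Phi$ is the standard normal CDF. The quantile level $\Phi(1/2)$ is the one that recovers the mean when $\sigma=1$.

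| scoring function | optimal forecast | $\sigma=0.5$ | $\sigma=1$ | $\sigma=2$ |
|---|---|---|---|---|
| squared error | $\Phi(\frac{\ln2}\sigma-\frac\sigma2)+2\Phi(-\frac{\ln2}\sigma-\frac\sigma2)$ | 0.97 | 0.81 | 0.43 |
| absolute error | $e^{-\sigma^2/2}$ | 0.88 | 0.61 | 0.14 |
| quantile loss, level $\Phi(1/2)$ | $e^{(\sigma-\sigma^2)/2}$ | 1.13 | 1.00 | 0.37 |
| score (3) | $1$ | 1.00 | 1.00 | 1.00 |

Of these scores, only (3) rewards reporting the mean at every dispersion.

## 5 Practical implications

Mean forecasts can be scored under fixed-horizon censoring if the evaluator commits to one of the five classes in Corollary 1. No shape parameter has to be reported or estimated. The commitment matters: by Theorem 4, no strictly locally consistent score covers both gamma and lognormal beliefs. When no family can be assumed, the advice of TLL to evaluate quantiles or predictive distributions stands.

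The Weibull score should be read as an existence result. We have not computed $p_0$, and Theorem 3 limits the use of any such score for ranking biased forecasts. We have also not decided whether Theorem 2 extends to all shapes $k>0$.

## Appendix A Proofs of results

### A.1 The constructions

Suppose that $T=mZ$, and write $\Psi(r)=\mathbb EV_\varphi(Z/r)$. Since $V_\varphi([t]_\tau/\theta)=V_\varphi(t/\theta)$ for $\theta\le\tau$, Fubini's theorem gives
$$\mathbb E\int_x^{x'}V_\varphi([T]_\tau/\theta)\,w(\theta)\,\mathrm d\theta=\int_x^{x'}\Psi(\theta/m)\,w(\theta)\,\mathrm d\theta\qquad(x,x'\le\tau).\tag{6}$$
The left side is the difference between the expected scores of $x'$ and $x$. In Theorem 1 we have $w=1$. In Theorem 2 we have $w(\theta)=\theta^{-p-1}$ and $x,x'>0$.

*Proof of Theorem 1.* We claim that
$$\int V_\varphi(e^y)\,q(y)\,\chi(h(y))\,\mathrm dy=0\tag{7}$$
for every $\chi$ for which the integral converges absolutely. For $\mathsf{LN}$ and $\mathsf{IG}$, the function $V_\varphi(e^y)q(y)=-\operatorname{sign}(y)e^{-|y|/2}$ is odd and $h$ is even. For $\mathsf{Gam}$, put $u=e^y$, so that $\mathrm dy=\mathrm dh/(u-1)$. The two half-lines then contribute $\pm\int_0^\infty\chi(h)(u^*-1)^{-1}\mathrm dh$. This proves (7).

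Let $g$ be the density of $\ln Z$. By (1) and (7), $\Psi(1)=0$, and so
$$\Psi(e^b)=\int V_\varphi(e^y)\,g(y)\left(\frac{g(y+b)}{g(y)}-\frac{g(b)}{g(0)}\right)\mathrm dy.$$
Since $g$ is strictly log-concave, the integrand has the sign of $b$ for all $y\ne0$. By (6), the expected score is a function of $[x]_\tau$ that strictly decreases up to $[m]_\tau$ and strictly increases afterwards. ∎

The function $A(s)=\exp(s^{-1}\ln\Gamma(1+s))$ is holomorphic and zero-free on $\Omega=\mathbb C\setminus(-\infty,-1]$. It is increasing on $[0,\infty)$ by Lyapunov's inequality. With $\gamma$ denoting Euler's constant,
$$A(0)=e^{-\gamma}=0.561\ldots,\qquad A(\tfrac12)=\pi/4<0.79,\qquad A(1)=1.$$

**Lemma 1.** *Equation (4) has a unique solution $N$ holomorphic near $0$. It extends holomorphically to $\Omega$, and $1.7\le N\le2.4$ on $[0,\frac12]$. Moreover $W(0)>1$, both $W(z)$ and $W'(z)$ are $O(e^{\varepsilon z})$ on $[0,\infty)$ for every $\varepsilon>0$, and*
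$$N(1/k)=k\int_0^\infty(1+W(z))e^{-kz}\,\mathrm dz\qquad(\operatorname{Re}k>0).\tag{8}$$

*Proof.* Rewrite (4) as
$$N(s)=\frac1{A(s)}+\sum_{n\ge2}\frac{(-1)^n}{n!}A(s)^{n-1}N(s/n).\tag{9}$$
On a small disc about $0$ we have $|A|\le1$. There the right side defines a contraction on bounded holomorphic functions, with constant $e-2<1$. This gives existence and uniqueness. If $N$ is defined on $\Omega\cap\{|s|<R\}$, then (9) extends it to $\Omega\cap\{|s|<2R\}$. Hence $N$ extends to $\Omega$.

The same map is a contraction on bounded functions on $[0,\frac12]$, where $0.56\le A\le0.79$. It sends a function with values in $[1.7,2.4]$ to one lying between
$$\frac{1+1.7(\cosh A-1)-2.4(\sinh A-A)}A\quad\text{and}\quad\frac{1+2.4(\cosh A-1)-1.7(\sinh A-A)}A.$$
Both expressions decrease on $[0.56,0.79]$, because there $A^{-2}>1.6$ and $(\cosh A-1)/A$ has derivative less than $0.6$. The first exceeds $1.71$ at $A=0.79$, and the second is less than $2.39$ at $A=0.56$. So the fixed point takes values in $[1.7,2.4]$.

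Setting $s=0$ in (4) gives $W(0)=1/(e^{A(0)}-1)>1$. Finally,
$$W(z)=\frac1{2\pi i}\oint\frac{N(1/k)-1}{k}\,e^{kz}\,\mathrm dk\tag{10}$$
for any contour encircling $[-1,0]$ once, as one sees by expanding on a large circle. This gives the growth bounds. Termwise integration gives (8) for large $k$, and analytic continuation gives the rest. ∎

*Proof of Theorem 2.* Write $\Psi_k$ for $\Psi$ when $Z$ has shape $k$. Put $s=1/k$ and $\lambda=A(s)r^k$. Then $\mathbb P(Z/r>u)=\exp(-\lambda u^k)$. Expanding the density in powers of $\lambda$ and using (8) gives
$$\Psi_k(r)=\lambda Q_s(\lambda),\qquad Q_s(\lambda)=-\frac1\lambda+\sum_{n\ge1}\frac{(-\lambda)^{n-1}}{n!}N(s/n).$$
By (4), $Q_s(A(s))=0$. Thus $\Psi_k(1)=0$ for every $k>0$.

Now suppose that $k\ge1$ and $0<\lambda\le1.02$. The derivative $Q_s'$ involves only terms with $n\ge2$, to which the bounds of Lemma 1 apply. The pairs of terms $n=5,6$, $n=7,8$, and so on, have positive sums. Hence
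$$Q_s'(\lambda)\ge\lambda^{-2}-1.2+0.56\lambda-0.3\lambda^2\ge0.02,$$
where the middle expression is decreasing and has been evaluated at $1.02$. Since $0.56\le A(s)\le1$, it follows that $\Psi_k(r)<0$ for $r<1$. It also follows that
$$\Psi_k(e^b)\ge0.006\,b\tag{11}$$
whenever $b\ge0$ and $\lambda=A(s)e^{kb}\le1.02$.

Next we treat $\lambda>1.02$. We may write $\ln Z=(\ln X-\ln A(s))/k$ with $X$ standard exponential, so that $|\ln Z|\le(|\ln X|+1)/k$. By Lemma 1, $|W(z)-W(0)|$ is at most a constant multiple of $ze^{z/4}$ for $z\ge0$. Applying this with $z=b-\ln Z$ on the event $z>0$ gives
$$\big|\Psi_k(e^b)-W(0)(1-e^{-\lambda})+e^{-\lambda}\big|\le C(b+1/k)e^{b/4}\qquad(b\ge0,\ k\ge1),$$
where $C$ is an absolute constant. If $\lambda>1.02$, then $e^{kb}>1.02$ and hence $1/k<51b$. In that case we also have $W(0)(1-e^{-\lambda})-e^{-\lambda}>1-2/e>0$.

So there is a $\delta>0$ such that (11) holds for all $0\le b\le\delta$ and all $k\ge1$. The same estimate gives $|\Psi_k(e^b)|\le C'e^b$ for all $b\ge0$ and $k\ge1$. Choose $p_0>1$ so large that
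$$0.006\int_0^\delta be^{-pb}\,\mathrm db>C'\int_\delta^\infty e^{(1-p)b}\,\mathrm db\qquad(p\ge p_0).$$
This is possible because the left side is of order $p^{-2}$ and the right side decays exponentially. Then $\int_0^R\Psi_k(e^b)e^{-pb}\,\mathrm db>0$ for all $R>0$ and $k\ge1$.

By (6), the expected score strictly decreases on $(0,[m]_\tau]$, and it exceeds its value at $m$ whenever $[x]_\tau>m$. The forecast $x=0$ is not optimal, because it scores $1$ whereas $x=1$ scores $0$. ∎

### A.2 A necessary condition for local elicitability

To avoid confusion with probability distributions, we call Schwartz distributions *generalized functions*. Given $\kappa>0$, call a density $g$ on $\mathbb R$ *admissible* if it is $C^2$ and $g,g',g''$ are $o(e^{\kappa y})$ as $y\to-\infty$. The next proof uses an envelope argument of the kind studied by Milgrom and Segal (2002).

**Lemma 2.** *Suppose that $\mathcal F$ is a scale-invariant class of distributions with densities. Suppose that, for some member, the density of $\ln T$ is at least a positive multiple of $e^{\kappa y}$ on $(-\infty,0]$. Let $S$ be strictly locally consistent for the mean relative to $\mathcal F$ on $[0,\tau)$, where $\tau<\infty$.*

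*Then for every $\varepsilon>0$ there is a nonzero generalized function*
$$\Lambda=-v+\mu_0+\mu_1',$$
*where $v$ is a constant and the $\mu_i$ are signed measures on $(-\infty,\varepsilon]$ with $\int e^{\kappa y}\,\mathrm d|\mu_i|<\infty$, that has the following properties. If $g$ is admissible and is the density of $\ln Z$ for a mean-one member of $\mathcal F$, then*

*(a) $\langle\Lambda,g\rangle=0$;*

*(b) if $S$ is order-sensitive, then $b\,\langle\Lambda,g(\cdot-b)\rangle\le0$ for all real $b$.*

*Proof.* Rescale time so that $\tau=1$. Write
$$R(a,y)=S(e^a,[e^y]_1)=R_0(a)+R_1(a,y),$$
where $R_1(a,y)=0$ for $y\ge0$. By integrability and Fubini's theorem, $\mathbf R(a)=(R_0(a),R_1(a,\cdot))$ is a Borel map into the separable Banach space $\mathbb R\times L^1((-\infty,0),e^{\kappa y}\mathrm dy)$. By strict local consistency, $\mathbf R$ is injective on $(-\infty,0)$.

A Borel map from $\mathbb R$ to a separable metric space has a continuous restriction to some dense $G_\delta$ set (Kechris, 1995, Theorem 8.38). So there are an open interval $J\subset(-\varepsilon,0)$ and a dense subset $D$ of $J$ such that $\mathbf R|_D$ is bounded and continuous. Choose nondecreasing step functions $\pi_n:J\to D$ with $|\pi_na-a|\le1/n$.

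Pass to a subsequence along which the measures $R_0(\pi_na)\,\mathrm da$ on $\bar J$ and $e^{\kappa y}R_1(\pi_na,y)\,\mathrm da\,\mathrm dy$ on $\bar J\times(-\infty,0]$ converge weak\*. Then $R(\pi_na,y)$ converges to a generalized function $\bar R$ on $J\times\mathbb R$. For nonnegative $\rho\in C_c^\infty(J)$, define
$$\langle\Lambda,\psi\rangle=-\lim_n\iint R(\pi_na,y)\,\partial_a\big[\rho(a)\psi(y-a)\big]\,\mathrm dy\,\mathrm da.\tag{12}$$
Expanding the derivative shows that $\Lambda$ has the stated form. It also shows that (12) remains valid when $\psi$ is a translate of an admissible density.

Suppose that $\Lambda=0$ for every such $\rho$. The functions $\rho(a)\psi(y-a)$ span a dense subspace of $C_c^\infty(J\times\mathbb R)$, so $\partial_a\bar R=0$. Thus $\bar R$ depends on $y$ only. Average over shrinking neighbourhoods of a point $a_0$ of $D$ and use the continuity of $\mathbf R|_D$. This gives $\bar R=R(a_0,\cdot)$ for every $a_0$ in $D$, contradicting injectivity. So we may fix $\rho$ with $\Lambda\ne0$.

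To prove (a), let $H(a,b)=\int R(a,y)g(y-b)\,\mathrm dy$. This is the expected score of the forecast $e^a$ under a member of $\mathcal F$ with mean $e^b$. The functions $H(a,\cdot)$, for $a\in D$, are uniformly bounded in $C^2(J)$. Hence $G=\inf_{a\in D}H(a,\cdot)$ is Lipschitz on $J$. Consistency gives $G(a)=H(a,a)$ on $D$, so $H(\pi_na,a)\to G(a)$ for all $a$ in $J$. Furthermore,
$$G(a+\eta)\le H(\pi_na,a)+\eta\,\partial_bH(\pi_na,a)+C\eta^2$$
for small $\eta$ of either sign. This forces $\partial_bH(\pi_na,a)\to G'(a)$ wherever $G$ is differentiable. By bounded convergence in (12),
$$\langle\Lambda,g\rangle=-\int(\rho'G+\rho G')\,\mathrm da=0.$$

To prove (b), take $\psi=g(\cdot-b)$ with $b\neq0$. The double integral in (12), with its minus sign, equals
$$\sum_i\rho(a_i)\big[H(\pi_n(a_i+),a_i+b)-H(\pi_n(a_i-),a_i+b)\big],$$
where the $a_i$ are the jump points of $\pi_n$. Once $1/n<|b|$, order-sensitivity makes each term zero or opposite in sign to $b$. ∎

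### A.3 Consequences for each family

For $0\le\xi<1$ and a mean-one gamma variable $Z$, the density of $\ln(\xi+(1-\xi)Z)$ has the form (1) on $Y=(\ln\xi,\infty)$, with
$$u_\xi=\frac{e^y-\xi}{1-\xi},\qquad q=\frac{e^y}{u_\xi},\qquad h=u_\xi-1-\ln u_\xi.$$
In this case set $V^\circ(y)=V_{\varphi_G}(u_\xi)$. The choice $\xi=0$ gives the gamma family. For $\mathsf{LN}$ and $\mathsf{IG}$, set $Y=\mathbb R$ and $V^\circ(y)=V_{\varphi_L}(e^y)$.

In every case (7) holds with $V^\circ$ in place of $V_\varphi(e^y)$, by the same substitution. The function $h$ maps each component of $Y\setminus\{0\}$ diffeomorphically onto $(0,\infty)$. The *reflection* of the family is the decreasing involution of $Y$ that preserves $h$.

**Lemma 3.** *Suppose that $\Lambda$ has the form in Lemma 2. Suppose that it annihilates the densities (1) of one of these families for an open interval of $\alpha$ on which they are admissible. Then $\langle\Lambda,q\,\chi(h)\rangle=0$ for all $\chi\in C_c^\infty(\mathbb R)$. Moreover, the support of $\Lambda-vV^\circ$ in $Y$ is compact and invariant under the reflection.*

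*Proof.* Restrict the measures $q(\mu_0-v\,\mathrm dy)-q'\mu_1$ and $qh'\mu_1$ to $Y$, and let $\nu_0$ and $\nu_1$ be their images under $h$. Their Laplace transforms converge absolutely for $\alpha$ in the interval. (When $\xi>0$, admissibility requires $\alpha>3$, so the integrands are bounded near $\ln\xi$.) The Laplace transform of $\nu_0+\nu_1'$ at $\alpha$ is $\langle\Lambda,qe^{-\alpha h}\rangle=0$. Hence $\nu_0+\nu_1'=0$, which is the first claim.

By (7), the same claim holds for $\Lambda-vV^\circ$. So the restrictions of $q(\Lambda-vV^\circ)$ to the two components of $Y\setminus\{0\}$ have opposite images under $h$. The support is therefore invariant under the reflection. It is compact in $Y$ because it is bounded above by $\varepsilon$. ∎

For the Weibull family, let $g_k$ be the density of $\ln Z$ and put $B(k)=kA(1/k)$. Define
$$f_k(y)=\frac{g_k(y)}{g_k(0)}=\exp\Big(ky-B(k)\frac{e^{ky}-1}k\Big),$$
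so that $\int_0^\infty f_k\,\mathrm dy=1/B(k)$. By Stirling's formula,
$$B(k)-\frac1e\sim\frac{k\ln(1/k)}{2e}\qquad(k\downarrow0).\tag{13}$$

**Lemma 4.** *Suppose that a generalized function $\Lambda$ is constant near $+\infty$. Suppose that near $-\infty$ it equals a function $\psi$ that is $O(e^{\eta|y|})$ for every $\eta>0$, and that $\langle\Lambda,g_k\rangle=0$ for all $k$ in an open interval.*

*(a) If $\psi$ does not change sign, then $\psi(y)e^{-y/e}$ is integrable near $-\infty$.*

*(b) If $\psi(y)=O(e^{\beta y})$ for some $\beta>1/e$, then $\Lambda=0$.*

*Proof.* After its constant value near $+\infty$ is subtracted, $\Lambda$ has support bounded above. Hence $\langle\Lambda,g_k\rangle$ is analytic in $k>0$, and $\langle\Lambda,f_k\rangle=0$ for all $k>0$. Define
$$P(k,b)=\Big\langle\Lambda,\ \exp\Big(ky-b\frac{e^{ky}-1}k\Big)\Big\rangle,$$
reading the exponential as $e^{-by}$ when $k=0$. Then $P(k,B(k))=0$ for $k>0$.

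For large $c$, split $\Lambda$ into $\psi\mathbb 1_{(-\infty,-c)}$, a compactly supported part, and a multiple of $\mathbb 1_{(c,\infty)}$. The last part contributes a multiple of $b^{-1}\exp(-b(e^{kc}-1)/k)$ to $P$. So the last two contributions are smooth on $k\ge0$, $b>0$. The first contribution therefore stays bounded along $b=B(k)$ as $k\downarrow0$. Since $f_k(y)\to e^{-y/e}$, Fatou's lemma gives (a).

Under (b), the first contribution is also smooth on $k\ge0$, $0<b<\beta$. Indeed, for $y<0$ each derivative of the exponential in $(k,b)$ is bounded by $e^{b|y|}$ times a polynomial in $|y|$. Put $\Delta=B(k)-1/e$. By (13), $k=o(\Delta)$ and $\Delta^{d+1}=o(k^d)$ for each $d$.

Suppose that the Taylor series of $P$ at $(0,1/e)$ is nonzero. Let $d$ be its lowest total degree, and let $j$ be the largest power of $b-1/e$ that occurs in that degree. Then $P(k,B(k))$ is asymptotic to a nonzero multiple of $k^{d-j}\Delta^j$, which is impossible. So the series vanishes. The two-sided Laplace transform $P(0,b)=\langle\Lambda,e^{-by}\rangle$ is holomorphic on $0<\operatorname{Re}b<\beta$ and has a zero of infinite order. Hence $\Lambda=0$. ∎

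**Lemma 5.** *The function $W$ takes negative values on $(0,\infty)$.*

*Proof.* Since $\Psi_k(1)=0$ for all $k$, Lemma 4 applies to $\Lambda=V_{\varphi_W}(e^y)$. Suppose that $W\ge0$. By Lemma 4(a), the Laplace transform $(N(1/k)-1)/k$ of $W$ extends holomorphically to $\operatorname{Re}k>-1/e$. So $N$ extends holomorphically to $\mathbb C\setminus[-e,-1]$.

Let $D_1$ and $D_2$ be the open discs with diameters $(-2,-1)$ and $(-3,-2)$. From the upper half-plane, $A$ continues to a zero-free holomorphic function on each disc. If $s\in D_1$, then $|s/n|<1$ for $n\ge2$, so (9) continues $N$ from the upper half-plane to $D_1$. If $s\in D_2$, then $s/2\in D_1$ and $|s/n|<1$ for $n\ge3$, so (9) also continues $N$ to $D_2$.

The same holds from the lower half-plane. The two continuations to $D_2$ agree on $(-3,-e)$ and therefore coincide. Thus $(N(1/k)-1)/k$ is holomorphic off $[-1,-\frac12]$. Shrinking the contour in (10) gives $W(z)=O(e^{-0.4z})$. Since $0.4>1/e$, Lemma 4(b) gives $V_{\varphi_W}=0$, which is false. ∎

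### A.4 The impossibility results

*Proof of Theorem 3.* Suppose that such a score exists. Apply Lemma 2 with $\kappa=k_0$, so that $g_k$ is admissible for $k>\kappa$. For each small $\varepsilon$ we obtain some $\Lambda$.

For $\psi\in C_c^\infty(\mathbb R)$, the function $\psi*g_k$ and its derivative converge pointwise to $\psi$ and $\psi'$ as $k\to\infty$. They are bounded by $Ce^{\kappa y}$, because $\mathbb EZ^{-\kappa}$ stays bounded. So the functions $b\mapsto\langle\Lambda,g_k(\cdot-b)\rangle$ converge to $\Lambda$ as generalized functions. By Lemma 2(b), $\nu=-y\Lambda$ is a nonnegative measure. It equals $vy\,\mathrm dy$ on $(\varepsilon,\infty)$, so $v\ge0$.

For $y\le0$ we have
$$e^{ky}\le f_k(y)\le e^{(1-A(1/k))ky}.\tag{14}$$
Fix $k>\kappa$, and choose $K$ with $(1-A(1/K))K>k$. By (14) and continuity at $0$, there are $c,\varepsilon_0>0$ such that
$$\frac{f_K(y)-f_k(y)}y\ge\frac{c\,e^{ky}}{1+|y|}\qquad(y\le\varepsilon_0).$$
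Take $\varepsilon<\varepsilon_0$. Insert smooth cutoffs increasing to $1$ into $\langle\Lambda,f_l-f_j\rangle=0$. For $(j,l)=(k,K)$, monotone convergence gives
$$\int_{(-\infty,\varepsilon]}\frac{f_l-f_j}y\,\mathrm d\nu=v\int_\varepsilon^\infty(f_j-f_l)\,\mathrm dy.\tag{15}$$
Consequently
$$\int_{(-\infty,\varepsilon]}\frac{e^{ky}}{1+|y|}\,\mathrm d\nu\le\frac v{cB(k)}.\tag{16}$$
Dominated convergence now gives (15) for all $j,l>k$.

If $v=0$, then $\nu=0$ and $\Lambda$ is a multiple of the Dirac measure at $0$. This contradicts $\Lambda\ne0$ and $\langle\Lambda,f_k\rangle=0$. So we may normalize to $v=1$.

Let $\varepsilon\downarrow0$. By (16), the restrictions of $\nu$ to $(-\infty,\varepsilon]$ have a vague subsequential limit $\bar\nu\ge0$, supported on $(-\infty,0]$. For $j,l>k$, the integrand on the left of (15) is continuous and is $o(e^{ky}/|y|)$ at $-\infty$. Hence
$$\int\frac{f_l-f_j}y\,\mathrm d\bar\nu=\frac1{B(j)}-\frac1{B(l)}.$$

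Now let $l\to\infty$. At $y=0$ the integrand tends to $+\infty$. For $y<0$, (14) shows that it eventually lies between $0$ and $f_j/|y|$ and converges to the latter. By Fatou's lemma, $\bar\nu(\{0\})=0$ and $f_j/|y|$ is integrable. By dominated convergence, the nonnegative measure $\omega=\bar\nu/|y|$ satisfies $\int f_j\,\mathrm d\omega=1/B(j)$. Equivalently,
$$\int_{(-\infty,0)}g_j\,(\mathrm d\omega+\mathrm dy)=1\qquad(j>k).$$

Expanding $g_j$ shows that $\tilde N(s)=1+s^{-1}\int e^{y/s}\,\mathrm d\omega$ solves (4) for $0<s<1/k$. Choose $s_0<1/k$ with $A(s_0)\le0.6$. Then $M=\sup_{0<s\le s_0}s|\tilde N(s)-N(s)|$ is finite, and (9) gives
$$M\le M\sum_{n\ge2}\frac{n\,(0.6)^{n-1}}{n!}=(e^{0.6}-1)M.$$
Since $e^{0.6}<2$, we have $M=0$. By (8) and uniqueness of Laplace transforms, $\omega=W(-y)\,\mathrm dy$. Thus $W\ge0$, contradicting Lemma 5. ∎

*Proof of Theorem 4.* Local elicitability passes to subclasses. We may therefore take $\mathcal F$ to be exactly the scale-invariant class described, with bounded shape intervals in (a).

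In (a), at least one of the families is gamma or Weibull. Let $\kappa$ be the smallest midpoint of a gamma or Weibull shape interval. In (b), let $\kappa=3$. In both cases $\mathcal F$ contains a gamma or Weibull distribution of shape $\kappa$, and each family retains an open interval of shapes with admissible densities.

Suppose that the mean is locally elicitable, and let $\Lambda\ne0$ be given by Lemma 2. We consider four cases.

*Weibull with lognormal or inverse Gaussian.* By Lemma 3, $\Lambda=ve^y$ near $-\infty$. Lemma 4(b) gives $\Lambda=0$, a contradiction.

*Weibull with gamma.* By Lemma 3, $\Lambda=v\varphi_G(e^y)$ near $-\infty$, and $\varphi_G(e^y)\sim1/|y|$ there. Lemma 4(a) forces $v=0$. Lemma 4(b) then gives $\Lambda=0$, a contradiction.

*Gamma with lognormal or inverse Gaussian.* By Lemma 3, $v\varphi_G(e^y)=ve^y$ near $-\infty$, so $v=0$. The support of $\Lambda$ is then compact, and both reflections exchange its extreme points $y_-$ and $y_+$. Thus $y_-=-y_+$ and $e^{y_+}-y_+=e^{-y_+}+y_+$. This says that $\sinh y_+=y_+$, so the support is $\{0\}$.

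Hence $\Lambda$ is a finite combination of derivatives of the Dirac measure at $0$, with highest order $n$, say. It cannot annihilate a function with a zero of exact order $n$ at $0$. By Lemma 3, however, it annihilates $qh^j$ for both families and all $j\ge0$. Up to nonzero constants, these functions are
$$y^{2j}\big(1+\tfrac j3y+O(y^2)\big)\qquad\text{and}\qquad y^{2j}\big(1-\tfrac12y+O(y^2)\big).$$
Each has a zero of exact order $2j$, and their difference has a zero of exact order $2j+1$. Every order occurs, which is a contradiction. This proves (a).

*Translated gamma.* Lemma 3 applies for every $\xi$ in $[0,1)$. Taking $\xi=0$ gives $\Lambda=v\varphi_G(e^y)$ on some interval $(-\infty,y_0)$. Taking $0<\xi<e^{y_0}$ gives $\Lambda=v\varphi_G(u_\xi)$ just to the right of $\ln\xi$. Letting $y\downarrow\ln\xi$ yields $v\varphi_G(\xi)=0$, so $v=0$.

The support of $\Lambda$ is therefore compact, and its extreme points $y_\pm$ are exchanged by the reflections for all small $\xi$. Put $d=e^y-1$ and $\eta=1/(1-\xi)$, so that $h=\eta d-\ln(1+\eta d)$. Differentiating $h(y_+)=h(y_-)$ with respect to $\eta$ gives
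$$d_+^2(1+\eta d_-)=d_-^2(1+\eta d_+)$$
on an interval of $\eta$. Since $d_-\le0\le d_+$, this forces $d_\pm=0$. So $\Lambda$ is again supported at $0$.

By Lemma 3, $\Lambda$ annihilates each $qh^j$, which is a nonzero multiple of
$$e^yd^{2j}\big(1-(1+\tfrac{2j}3)\eta d+O(d^2)\big).$$
These functions, together with their differences for two values of $\eta$, have zeros of every exact order at $0$. This gives the same contradiction as before and proves (b). ∎
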